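\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand*{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ue}{u_\lambda^{(\epsilon)}}

\title{A Short Convergence Proof for Wave Packet\\
Approximations in Rigged Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the convergence theorems of Colbrook,
Horning, and Xie for wave packet approximations to generalized eigenfunctions of
a self-adjoint operator, on an interval of absolutely continuous spectrum. One
integration by parts turns a wave packet with a rational kernel into an average
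of difference quotients of the spectral measure. This gives almost everywhere
convergence against each test function, and high-order rates for H\"older
densities. By duality, it also gives uniform convergence on compact domains of
finite measure, under the original boundedness and continuity hypotheses. The
remaining theorem, on Suslin spaces, needs two corrections: a weak completeness
condition and, for seminorms, regularity measured in the seminorm. We give
counterexamples to the uncorrected statement and prove the corrected one.
\end{abstract}

\section{Introduction}

A point in the continuous spectrum of a self-adjoint operator $A$ on a Hilbert
space $H$ need not carry an eigenvector. The missing modes can be recovered in a
\textit{rigged Hilbert space} $\Phi\subset H\subset\Phi^*$, where they arise as
limits of difference quotients of the spectral measure~\cite{GS3,GV}. These
\textit{generalized eigenfunctions} are also visible in the jump of the resolvent
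across the real axis, as Derzko showed~\cite{Derzko}. The second description
suits computation, since it calls only for solutions of shifted linear equations.

Colbrook, Horning, and Townsend~\cite{CHT} used rational kernels to obtain
high-order resolvent approximations of spectral measures. Colbrook, Horning, and
Xie~\cite{CHX} applied these kernels to generalized eigenfunctions; see
also~\cite{Horning} and, for unitary operators,~\cite{CDH}. The main result
of~\cite{CHX} is that the resulting \textit{wave packets} converge, with error
$\mathcal{O}(\epsilon^{n+\alpha}+\epsilon^m\log(1/\epsilon))$ for a kernel of
order $m$ and width $\epsilon$ and a spectral density that is locally of class
$C^{n,\alpha}$. It is stated in four theorems, which treat test functions,
uniform norms, and Suslin spaces.\footnote{We refer to the statements in the
arXiv version of~\cite{CHX}, and number our theorems to match.} The proof draws
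on three outside sources, and each suggests a question.
\begin{itemize}[leftmargin=*,noitemsep]
\item Convergence comes from the theorem on approximate identities at Lebesgue
points~\cite[Ch.~I, Thm.~1.25]{SW}. \textit{Can it be read off directly from
difference quotients?}
\item The rates come from a separate calculation~\cite[Thm.~5.2]{CHT}.
\textit{Can one formula give both the limit and the rate?}
\item The finer topologies are reached through Pettis integrals and the theory of
Thomas~\cite{Thomas}. \textit{How much vector-valued integration is needed?}
\end{itemize}

Our proof uses none of these three results. If $K$ is the kernel, then the wave
packet is the average of difference quotients with weight $-sK'(s)$. For a
rational kernel, this weight has the same decay and the same vanishing moments as
$K$. Dominated convergence then gives the limit (Theorem~\ref{thm:ae}), and
Taylor's theorem gives the rate (Theorem~\ref{thm:rates}). Taking a supremum over
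test functions gives uniform convergence (Theorem~\ref{thm:uniform}), with no
vector-valued integral. These three theorems are proved at the full strength
of~\cite{CHX}; in the third we make explicit that the domain has finite measure.

The fourth theorem of~\cite{CHX} is false as printed, in two respects. It omits a
completeness hypothesis, and its last clause fails if the functional is simply
replaced by a seminorm in the hypotheses. Theorem~\ref{thm:suslin} is the
corrected statement. It covers every sequentially complete locally convex Suslin
space, and hence the quasi-complete spaces for which Thomas's criteria are
formulated. Its proof needs only one further lemma, on Riemann sums.

The individual devices are classical. The integration by parts is Fatou's
argument for the Poisson integral~\cite{Fatou}. Jensen and Krishna~\cite{JK} used
it, together with dominated convergence, for spectral measures and general even
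kernels. Cancelling a Taylor polynomial against vanishing moments is the bias
argument of kernel density estimation~\cite{Parzen}, as in~\cite{CHT}, and
obtaining a logarithm by optimizing an exponent is familiar from extrapolation
theory. The Riemann sums are built with Marczewski's measurable hulls and the
selection method of Jankov and von Neumann (see~\cite[\S\S18, 29]{Kechris}). Our
contribution is the short route through these devices, each of which is carried
out in full below, and the two corrections.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:conv} explains the
idea for the Poisson kernel, states the theorems, and gives the counterexamples.
Appendix~\ref{sec:proofs} contains the proofs.

\vspace{2mm}
\noindent\textbf{Notation:} Inner products $\langle\cdot,\cdot\rangle$ are linear
in the first argument, and $\langle\cdot|\cdot\rangle$ denotes a duality pairing.
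Elements of $\Phi^*$ are taken to be conjugate linear, so that
$\langle g|\phi\rangle=\langle g,\phi\rangle$ for $g\in H$. We write
$R_A(z)=(A-z)^{-1}$, and $\|\mu\|$ for the total variation of a complex measure.
For an integer $n\geq0$ and $\alpha\in[0,1]$, $C^{n,\alpha}(I)$ is the usual
H\"older space on a compact interval $I$.

\section{Wave packets in a rigged Hilbert space}\label{sec:setting}

We first recall the two objects that the theorems compare.

\subsection{Generalized eigenfunctions}

Let $A$ be self-adjoint on a separable Hilbert space $H$, with projection-valued
measure $E$. Let $\Phi\subset H\subset\Phi^*$ be a rigging by a countably Hilbert
nuclear space with $A\Phi\subset\Phi$. Such a space $\Phi$ is
separable~\cite[Ch.~I]{GV}. Fix $f\in H$, and put
$\mu_{f,\phi}=\langle E(\cdot)f,\phi\rangle$ and $\mu_f=\mu_{f,f}$. As
in~\cite{CHX}, the generalized eigenfunctions are the weak-$^*$ limits
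\begin{equation}\label{eq:def}
u_t=\lim_{h\downarrow0}\frac{E((t,t+h))f}{\mu_f((t,t+h))}\in\Phi^*.
\end{equation}
By~\cite[Ch.~IV]{GS3}, these exist and satisfy
$\langle u_t|A\phi\rangle=t\langle u_t|\phi\rangle$ for $\mu_f$-a.e.\ $t$, and
\begin{equation}\label{eq:RN}
\mathrm{d}\mu_{f,\phi}(t)=\langle u_t|\phi\rangle\dd\mu_f(t)
\qquad\forall\phi\in\Phi.
\end{equation}

Throughout, $\Omega=[a,b]$ is an interval on which $\mu_f$ has a density
$\rho_f$. This is the case whenever the spectrum of $A$ is absolutely continuous
in $\Omega$. We fix everywhere defined versions of $u_t$ and $\rho_f(t)$, and
write
$$
v_t=\rho_f(t)u_t,\qquad t\in\Omega.
$$
By~\eqref{eq:RN}, the function $t\mapsto\langle v_t|\phi\rangle$ is a density of
$\mu_{f,\phi}$ on $\Omega$.

\subsection{Rational kernels}

\begin{definition}[Rational kernel of order $m$]\label{def:kernel}
Let $m\geq1$ be an integer. A rational function $K$ is a kernel of order $m$ if
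$|K(s)|\leq C_K(1+|s|)^{-m-1}$ on $\R$ and
$$
\int_\R K(s)\dd s=1,\qquad \int_\R s^jK(s)\dd s=0\quad(0<j<m).
$$
\end{definition}

We fix such a kernel and put $K_\epsilon(s)=\epsilon^{-1}K(s/\epsilon)$. The wave
packet at $\lambda$ is $\ue=K_\epsilon(A-\lambda)f\in H$. By the spectral
theorem,
\begin{equation}\label{eq:packet}
\langle\ue,\phi\rangle=\int_\R K_\epsilon(t-\lambda)\dd\mu_{f,\phi}(t).
\end{equation}
The kernels of~\cite{CHX} have the form
$K(s)=\frac{1}{2\pi i}\sum_{j=1}^m[c_j(s-a_j)^{-1}-\overline{c}_j(s-\overline{a}_j)^{-1}]$,
in which case
$$
\ue=\frac{1}{2\pi i}\sum_{j=1}^m\left[c_jR_A(\lambda+\epsilon a_j)
-\overline{c}_jR_A(\lambda+\epsilon\overline{a}_j)\right]f.
$$
We need only Definition~\ref{def:kernel}. Since $K(-s)$ satisfies it too, the
results also cover the convolution convention $K_\epsilon(\lambda-A)f$.

\section{Convergence of wave packets}\label{sec:conv}

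\subsection{The Poisson kernel}

The idea is already visible for $K(s)=1/(\pi(1+s^2))$. Let $q(h)$ be the
difference quotient of $t\mapsto\mu_{f,\phi}((-\infty,t])$ between $\lambda$ and
$\lambda+h$. Integrating~\eqref{eq:packet} by parts gives
$$
\langle\ue,\phi\rangle=\int_\R\frac{2s^2}{\pi(1+s^2)^2}\,q(\epsilon s)\dd s.
$$
The weight has integral one and does not depend on $\epsilon$. If $q$ has a limit
at $0$, then $q$ is bounded, and the integral tends to that limit by dominated
convergence. For a kernel of order $m$, the corresponding weight also annihilates
$s,\ldots,s^{m-1}$. This removes the next terms in the expansion of $q$ and
produces the rate.

\subsection{Convergence theorems}

All four theorems assume the setting of Section~\ref{sec:setting}. Given
$\lambda\in{\rm int}(\Omega)$, we let
$I=[\lambda-\delta,\lambda+\delta]\subset\Omega$ with $\delta>0$. Limits and
error bounds are as $\epsilon\downarrow0$, and we abbreviate
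$$
r(\epsilon)=\epsilon^{n+\alpha}+\epsilon^m\log(1/\epsilon).
$$

\begin{theorem}[Convergence almost everywhere]\label{thm:ae}
For each $\phi\in\Phi$,
$$
\langle\ue,\phi\rangle\rightarrow\rho_f(\lambda)\langle u_\lambda|\phi\rangle
$$
at every Lebesgue point $\lambda\in{\rm int}(\Omega)$ of
$t\mapsto\langle v_t|\phi\rangle$, and hence for a.e.\ $\lambda\in\Omega$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

\begin{theorem}[Rates against test functions]\label{thm:rates}
Let $\phi\in\Phi$, and suppose that $\mu_{f,\phi}$ has a density
$\rho_{f,\phi}\in C^{n,\alpha}(I)$ on $I$. Then
$$
|\langle\ue,\phi\rangle-\rho_{f,\phi}(\lambda)|=\mathcal{O}(r(\epsilon)).
$$
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

Here $\rho_{f,\phi}(\lambda)=\rho_f(\lambda)\langle u_\lambda|\phi\rangle$
whenever both factors are given by their defining limits, namely~\eqref{eq:def}
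and $\rho_f(\lambda)=\lim_{h\downarrow0}\mu_f((\lambda,\lambda+h))/h$. In
general, the product is determined only almost everywhere, and $\rho_{f,\phi}$ is
its continuous version.

Next, let $H=L^2(S,\nu)$, where $S$ is a metric space whose nonempty open sets
are $\nu$-measurable with positive measure. Let $D\subset S$ be the closure of a
nonempty open set, with $\nu(D)<\infty$. This covers the compact domains
of~\cite{CHX}, where finite measure is implicit in the use of $C(D)$ as a
subspace of $L^2(D,\nu)$. Write $\Phi|_D$ for the elements of $\Phi$ with compact
support in $D$. A functional $w\in\Phi^*$ is \textit{continuous on $D$} if some
function in $C(D)$, also denoted by $w$, satisfies
$\langle w|\phi\rangle=\int_Dw\overline\phi\dd\nu$ for all $\phi\in\Phi|_D$. We
put $\|w\|_D=\sup_{x\in D}|w(x)|$.

\begin{theorem}[Uniform convergence]\label{thm:uniform}
With $D$ as above, suppose that $\Phi|_D$ is dense in $L^2(D,\nu)$, that all the
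$u_t$ and $\ue$ are continuous on $D$, and that
$\sup_{t\in\R}\|u_t\|_D<\infty$.
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item If $\|v_t-v_\lambda\|_D\to0$ as $t\to\lambda$, then
$\|\ue-v_\lambda\|_D\to0$.
\item If the functions $t\mapsto v_t(x)$, $x\in D$, form a bounded subset of
$C^{n,\alpha}(I)$, then $\|\ue-v_\lambda\|_D=\mathcal{O}(r(\epsilon))$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

Finally, let $F$ be a Hausdorff locally convex space that is \textit{Suslin},
meaning a continuous image of a Polish space. (In~\cite{CHX}, the map is also
required to be one-to-one.) Suppose that $\iota:\Phi\to F^*$ is a weak-$^*$
continuous embedding, that $\iota(\Phi)$ separates the points of $F$, and that
$\langle\iota(\phi)|w\rangle=\langle w|\phi\rangle$ for $w\in F\cap\Phi^*$. To
these hypotheses of~\cite{CHX} we add a condition modelled on Gelfand and
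Shilov's notion of compatible norms:
\begin{itemize}
\item[(C)] If $(w_k)$ is a Cauchy sequence in $F$ and
$\langle\iota(\phi)|w_k\rangle\to0$ for all $\phi\in\Phi$, then $w_k\to0$ in $F$.
\end{itemize}
This is automatic when $F$ is sequentially complete, because $\iota(\Phi)$
annihilates the limit of $(w_k)$. It is therefore no restriction for Banach
spaces, Fr\'echet spaces, or the usual spaces of distributions. It also passes to
subspaces.

\begin{theorem}[Suslin spaces]\label{thm:suslin}
Let $F$ and $\iota$ be as above and satisfy \textup{(C)}. Suppose that
$\{u_t:t\in\R\}$ is a bounded subset of $F$ and that $\ue\in F$ for $\epsilon>0$.
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item Let $\psi\in F^*$. If $\lambda$ is a Lebesgue point of
$t\mapsto\langle\psi|v_t\rangle$, for instance a point of continuity, then
$\langle\psi|\ue-v_\lambda\rangle\to0$. If this function lies in
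$C^{n,\alpha}(I)$, then
$|\langle\psi|\ue-v_\lambda\rangle|=\mathcal{O}(r(\epsilon))$.
\item Let $p$ be a continuous seminorm on $F$, and put
$B_p=\{\psi\in F^*:|\langle\psi|\cdot\rangle|\leq p\}$. If
$p(v_t-v_\lambda)\to0$ as $t\to\lambda$, then $p(\ue-v_\lambda)\to0$. If
$t\mapsto\langle\psi|v_t\rangle$ lies in $C^{n,\alpha}(I)$ for every
$\psi\in B_p$, then $p(\ue-v_\lambda)=\mathcal{O}(r(\epsilon))$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

By the triangle inequality, part (b) also controls the smaller quantity
$|p(\ue)-\rho_f(\lambda)p(u_\lambda)|$ considered in~\cite{CHX}.

\subsection{Two counterexamples}

The following examples explain why Theorem~\ref{thm:suslin} differs
from~\cite[Thm.~4]{CHX}. They are not used in the proofs. In both, $A$ is
multiplication by $x$ on $H=L^2(-1,1)$, the kernel is Poisson's, and
$$
\Phi=C^\infty([-1,0])\oplus C^\infty([0,1]),\qquad f=1,\qquad
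\Omega=[-\tfrac12,\tfrac12],\qquad\lambda=0.
$$
Then $\rho_f=1$ on $\Omega$ and $\langle u_t|\phi\rangle=\overline{\phi(t+)}$ for
$-1\leq t<1$. We put $u_t=0$ for other $t$. The family $\{u_t\}$ is weak-$^*$
bounded, and $u_0^{(\epsilon)}(x)=K_\epsilon(x)$. In both examples
$F\subset\Phi^*$ and $\iota(\phi)$ is evaluation at $\phi$. By the
Banach--Steinhaus theorem, $\iota$ is continuous even into the strong dual of
$F$.

\subsubsection{Example 1: An incomplete space}

Let $V$ be the linear span of the $u_t$, with the weak-$^*$ topology. Since
$V\cap H=\{0\}$, we may give $F=V\oplus H\subset\Phi^*$ the product topology. The
map $t\mapsto u_t$ is continuous on the topological disjoint union
$X=[-1,0)\sqcup[0,1)$. Hence $(c,t)\mapsto\sum_jc_ju_{t_j}$ is a continuous
bijection onto $V$ from the Polish space
$$
\bigsqcup_{N\geq0}(\mathbb{C}\setminus\{0\})^N\times\{t\in X^N:t_1<\cdots<t_N\}.
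$$
Thus $F$ satisfies every hypothesis of~\cite[Thm.~4]{CHX}. Define $\psi\in F^*$
by $\langle\psi|w+g\rangle=\int_{-1}^1g\dd x$ for $w\in V$ and $g\in H$. Then
$\langle\psi|v_t\rangle=0$ for all $t\in\Omega$, whereas
$\langle\psi|u_0^{(\epsilon)}\rangle=\frac2\pi\arctan(1/\epsilon)\to1$. So (C)
cannot be omitted.

\subsubsection{Example 2: A jump in phase}

Let $F=\Phi^*$ with the weak-$^*$ topology. This space is sequentially complete.
It is a countable union of compact metrizable sets, and so is a one-to-one
continuous image of a Polish space. Take
$p(w)=|\langle w|\operatorname{sgn}\rangle|$. The function $\rho_f(t)p(u_t)$
equals $1$ throughout $\Omega$, but $p(u_0^{(\epsilon)})=0$ for every $\epsilon$
because $K_\epsilon$ is even. So no amount of smoothness of the scalar function
$\rho_f(t)p(u_t)$ ensures that $p(\ue)\to\rho_f(\lambda)p(u_\lambda)$. The step
that fails in~\cite{CHX} is the interchange of a seminorm with an integral.

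\appendix

\section{Proofs of the convergence theorems}\label{sec:proofs}

We begin with the averaging identity. For a complex Borel measure $\mu$ on $\R$,
put
$$
G_\mu(t)=\mu((-\infty,t]),\qquad
q_\mu(h)=\frac{G_\mu(\lambda+h)-G_\mu(\lambda)}{h}\quad(h\neq0),
$$
so that $|q_\mu(h)|\leq\|\mu\|/|h|$. Let $W(s)=-sK'(s)$. The rational function
$K$ has no real poles, and differentiation gains a power of decay at infinity.
Therefore
\begin{equation}\label{eq:decay}
|W(s)|\leq C_W(1+|s|)^{-m-1},\qquad s\in\R.
\end{equation}

\begin{lemma}\label{lem:identity}
For every complex Borel measure $\mu$ and every polynomial $P$ of degree less
than $m$,
\begin{equation}\label{eq:identity}
\int_\R K_\epsilon(t-\lambda)\dd\mu(t)-P(0)
=\int_\R W(s)\,[q_\mu-P](\epsilon s)\dd s.
\end{equation}
\end{lemma}

\begin{proof}
Write
$K_\epsilon(t-\lambda)=-\epsilon^{-1}\int_{(t-\lambda)/\epsilon}^\infty K'(s)\dd s$.
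Fubini's theorem and $\int_\R K'=0$ give
$$
\int_\R K_\epsilon(t-\lambda)\dd\mu(t)
=-\frac1\epsilon\int_\R K'(s)\,[G_\mu(\lambda+\epsilon s)-G_\mu(\lambda)]\dd s
=\int_\R W(s)q_\mu(\epsilon s)\dd s.
$$
For $0\leq j<m$, integration by parts gives
$\int_\R s^jW\dd s=(j+1)\int_\R s^jK\dd s$. Hence
$\int_\R W(s)P(\epsilon s)\dd s=P(0)$.
\end{proof}

Choosing $P$ to be constant gives convergence, and choosing a Taylor polynomial
gives the rate. We do this for a family of measures, so that norms are treated at
the same time.

\begin{lemma}\label{lem:family}
Let $\mathcal{M}$ be a set of complex Borel measures with
$\sup_{\mu\in\mathcal{M}}\|\mu\|<\infty$, each having a density $\rho_\mu$ on
$I$. Put
$$
\mathrm{err}(\epsilon)=\sup_{\mu\in\mathcal{M}}
\left|\int_\R K_\epsilon(t-\lambda)\dd\mu(t)-\rho_\mu(\lambda)\right|.
$$
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item If the $\rho_\mu$ are equicontinuous at $\lambda$, or if
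$\mathcal{M}=\{\mu\}$ and $\lambda$ is a Lebesgue point of $\rho_\mu$, then
$\mathrm{err}(\epsilon)\to0$.
\item If the $\rho_\mu$ form a bounded subset of $C^{n,\alpha}(I)$, then
$\mathrm{err}(\epsilon)=\mathcal{O}(r(\epsilon))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<|h|\leq\delta$ we have $q_\mu(h)=\int_0^1\rho_\mu(\lambda+\tau h)\dd\tau$.

(a) In either case $q_\mu(h)\to\rho_\mu(\lambda)$ as $h\to0$, uniformly in $\mu$.
Together with $|q_\mu(h)|\leq\|\mu\|/|h|$, this bounds $\rho_\mu(\lambda)$ and
$q_\mu(h)$ uniformly in $\mu$ and $h$. Take $P=\rho_\mu(\lambda)$
in~\eqref{eq:identity}. By dominated convergence, the right-hand side tends to
zero along any sequences $\mu_k\in\mathcal{M}$ and $\epsilon_k\downarrow0$.

(b) Put $d=\min(n,m-1)$ and $\gamma=\min(n+\alpha,m)$. Let $Q$ be the Taylor
polynomial of degree $d$ of $\rho_\mu(\lambda+\cdot)$ at $0$, and take
$P(h)=\int_0^1Q(\tau h)\dd\tau$, so that $P(0)=\rho_\mu(\lambda)$. Taylor's
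theorem gives $|q_\mu(h)-P(h)|\leq C|h|^\gamma$ for $0<|h|\leq\delta$. For
$|h|\geq\delta$, both $|q_\mu(h)|$ and $|P(h)|$ are at most $C|h|^d$. Hence
$$
|q_\mu(h)-P(h)|\leq C|h|^\theta\qquad
\text{for all }h\neq0\text{ and all }\theta\in[d,\gamma],
$$
with $C$ independent of $\mu$ and $\theta$. If also $\theta<m$,
then~\eqref{eq:decay} and~\eqref{eq:identity} give
$$
\mathrm{err}(\epsilon)\leq CC_W\,\epsilon^\theta\int_\R(1+|s|)^{\theta-m-1}\dd s
=\frac{2CC_W\,\epsilon^\theta}{m-\theta}.
$$
If $\gamma<m$, take $\theta=\gamma=n+\alpha$. Otherwise $[d,\gamma]=[m-1,m]$. For
$\epsilon\leq1/e$ we then take $\theta=m-1/\log(1/\epsilon)$, which gives
$\epsilon^\theta/(m-\theta)=e\,\epsilon^m\log(1/\epsilon)$.
\end{proof}

Each theorem now corresponds to a choice of $\mathcal{M}$.

\begin{proof}[Proof of Theorems~\ref{thm:ae} and~\ref{thm:rates}]
Apply Lemma~\ref{lem:family} to $\mathcal{M}=\{\mu_{f,\phi}\}$ and
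use~\eqref{eq:packet}. Almost every point of $\Omega$ is a Lebesgue point of the
density, by Lebesgue's differentiation theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $B=\{\phi\in\Phi|_D:\|\phi\|_{L^1(D)}\leq1\}$. For $g\in C(D)\cap L^2(D)$,
\begin{equation}\label{eq:norming}
\|g\|_D=\sup_{\phi\in B}\left|\int_Dg\overline\phi\dd\nu\right|.
\end{equation}
Indeed, suppose that the supremum $c$ is finite. Since $\nu(D)<\infty$, the
inequality $|\int_Dg\overline\phi\dd\nu|\leq c\|\phi\|_{L^1(D)}$ extends by
density from $\Phi|_D$ to $L^2(D)$. Thus $|g|\leq c$ almost everywhere, and then
everywhere, because nonempty relatively open subsets of $D$ have positive
measure. The reverse inequality is clear.

Take $\mathcal{M}=\{\mu_{f,\phi}:\phi\in B\}$. By~\eqref{eq:RN}, these measures
have total variation at most $\|f\|^2\sup_t\|u_t\|_D$, and they have the
densities $t\mapsto\int_Dv_t\overline\phi\dd\nu$ on $I$. In case (a), the
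densities are equicontinuous at $\lambda$. In case (b), differentiation under the
integral shows that they are bounded in $C^{n,\alpha}(I)$. By~\eqref{eq:packet}
and~\eqref{eq:norming}, $\mathrm{err}(\epsilon)=\|\ue-v_\lambda\|_D$, so
Lemma~\ref{lem:family} gives both claims.
\end{proof}

For Theorem~\ref{thm:suslin}, we must first extend~\eqref{eq:packet} from test
functions to all of $F^*$. Measurability refers to the completion of $\mu_f$. The
only fact about Polish spaces that we use is that each nonempty one is a
continuous image of $\N^\N$~\cite[Thm.~7.9]{Kechris}.

\begin{lemma}\label{lem:extend}
Under the hypotheses of Theorem~\ref{thm:suslin}, for every $\psi\in F^*$ the
bounded function $t\mapsto\langle\psi|u_t\rangle$ is measurable, and
\begin{equation}\label{eq:extend}
\langle\psi|\ue\rangle
=\int_\R K_\epsilon(t-\lambda)\langle\psi|u_t\rangle\dd\mu_f(t).
\end{equation}
\end{lemma}

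\begin{proof}
Let $\kappa:\N^\N\to F$ be continuous and onto. We first find a measurable $\xi$
with $u_t=\kappa(\xi(t))$ almost everywhere. Choose $(\phi_j)$ dense in $\Phi$
and put $Jw=(\langle\iota(\phi_j)|w\rangle)_j$. Then $J:F\to\mathbb{C}^\N$ is
continuous and injective, and $t\mapsto Ju_t$ is measurable. For a finite word
$\sigma$ over $\N$, let $F_\sigma$ be the image under $\kappa$ of the sequences
beginning with $\sigma$. Choose a measurable set $T_\sigma$ of least measure with
$$
\{t:u_t\in F_\sigma\}\subset T_\sigma\subset\{t:Ju_t\in\overline{JF_\sigma}\}.
$$
This is possible because the set on the right is measurable. The empty word has
$T_\emptyset=\R$. Since $F_\sigma=\bigcup_jF_{\sigma j}$, minimality shows that
$T_\sigma\setminus\bigcup_jT_{\sigma j}$ is null. For $t$ outside these countably
many null sets, build $\xi(t)\in\N^\N$ from the empty word by repeatedly
appending to the current word $\sigma$ the least $j$ with $t\in T_{\sigma j}$.
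Each letter is a measurable function of $t$. Along the initial words $\sigma$ of
$\xi(t)$, the sets $\overline{JF_\sigma}$ contain $Ju_t$ and, by continuity,
shrink to the point $J\kappa(\xi(t))$. Hence $u_t=\kappa(\xi(t))$.

Now we form Riemann sums. Partition these $t$ into cells according to the first
$k$ letters of $\xi(t)$, and keep finitely many cells that cover all but measure
$2^{-k}$. On each kept cell let $s_k(t)=u_{t'}$, where $t'$ is a fixed point of
that cell, and put $s_k=0$ elsewhere. By the Borel--Cantelli lemma and the
continuity of $\kappa$, we have $s_k(t)\to u_t$ in $F$ almost everywhere. This
gives measurability. As $\{u_t\}$ is bounded, it also gives
$\int p(s_k(t)-u_t)\dd\mu_f(t)\to0$ for every continuous seminorm $p$. The finite
sums
$$
w_k=\int_\R K_\epsilon(t-\lambda)s_k(t)\dd\mu_f(t)\in F
$$
therefore form a Cauchy sequence, and $\langle\psi|w_k\rangle$ tends to the
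right-hand side of~\eqref{eq:extend} for every $\psi\in F^*$. For
$\psi=\iota(\phi)$, this limit is $\langle\iota(\phi)|\ue\rangle$
by~\eqref{eq:RN} and~\eqref{eq:packet}. Applying (C) to $w_k-\ue$ shows that
$w_k\to\ue$ in $F$, which proves~\eqref{eq:extend}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suslin}]
The measure $\mathrm{d}\mu_\psi(t)=\langle\psi|u_t\rangle\dd\mu_f(t)$ has density
$\langle\psi|v_t\rangle$ on $I$. By~\eqref{eq:extend}, part (a) is
Lemma~\ref{lem:family} with $\mathcal{M}=\{\mu_\psi\}$.

For (b), take $\mathcal{M}=\{\mu_\psi:\psi\in B_p\}$. The total variations are at
most $\|f\|^2\sup_tp(u_t)$, and $\mathrm{err}(\epsilon)=p(\ue-v_\lambda)$ by the
Hahn--Banach theorem. Under the first hypothesis, the densities are
equicontinuous at $\lambda$. Under the second, consider the linear map
$\psi\mapsto\langle\psi|v_{(\cdot)}\rangle$ from the Banach space $(F/\ker p)^*$,
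whose unit ball is $B_p$, into $C^{n,\alpha}(I)$. Its graph is closed, since
convergence in either space implies convergence at each $t\in I$. The densities
are therefore bounded in $C^{n,\alpha}(I)$. Lemma~\ref{lem:family} applies in
both cases.
\end{proof}

\end{document}
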